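# Why Freeze? The Round Complexity of Layer Mismatch in a Gaussian Quadratic Model of Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning usually updates every layer of the model in every round. FedPart updates one layer at a time, and its empirical advantage has been attributed to *layer mismatch*, a loss of cooperation between layers after averaging. We determine the cost of this effect in a quadratic model with $N$ i.i.d. clients and a fixed number $M$ of layers. The population loss is a sum of $\mu$-strongly convex layer losses, and each client couples the layers through its own Gaussian noise of size $\nu$.

With enough clients and local steps, FedPart reaches the population optimum to a given accuracy in $M$ rounds. We prove that freezing is also necessary. Suppose that no linear combination of a client's query points isolates a given layer to within a ratio $\tau$. Then, in polynomially large dimension and for $\tau\nu/\mu$ above a constant, any gradient-query algorithm needs $\Omega(\sqrt{\tau\nu/\mu}/\log N)$ rounds. This is tight up to logarithms. As the dimension tends to infinity, the bound with constant $\tau$ applies to every rotation-equivariant method, and to every uniformly Lipschitz method that treats two layers alike. These classes contain FedAvg, FedProx, SCAFFOLD and local Adam. We obtain problems on which FedPart needs two rounds and all such methods need $\Omega(N^{1/4}/\log N)$.

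## 1 Introduction

In federated learning, clients train a shared model on their own data and a server combines the results (McMahan et al., 2017). The usual choice is a full network update, in which all layers move together. Wang et al. (2024) observed that this can be slow even with i.i.d. data. Their explanation is that the layers of a local model adapt to one another in a way that averaging destroys. They called this layer mismatch and proposed FedPart, which trains one layer per round against frozen copies of the others. They also suggested that existing federated methods cannot repair the mismatch.

Their theory leaves this suggestion open. It bounds the squared norm of a *masked* gradient by $O(1/\sqrt{MNT})$ after $T$ steps, whereas the $O(1/\sqrt{NT})$ bound for FedAvg concerns the full gradient. At any point, the $M$ masked squared norms add up to the full one, so the two rates measure different quantities. An advantage for FedPart also requires a lower bound for its competitors, since momentum, control variates or a better local optimizer might remove the mismatch without freezing anything.

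We study the question in a model that isolates the effect. When a network is linear in each layer, the labels do not enter the diagonal Hessian blocks of the square loss. They enter only the linear terms and the couplings *between* layers. We therefore give all clients the same curvature within each layer and independent Gaussian couplings across layers. The size of these couplings is the mismatch $\nu$.

Freezing turns a random coupling into a random linear term, which averages out. When the layers move together, every new search direction meets fresh noise, and we show that the useful signal decays geometrically along a local computation. Our contributions, all for this model, are as follows.

- **Freezing suffices.** FedPart with plain gradient steps and plain averaging reproduces centralized layerwise training exactly. With enough clients and local steps, one cycle suffices (Theorem 1).
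- **Freezing is necessary.** We define the *leak* $\tau$ of an algorithm, which is zero for FedPart. In polynomially large dimension, every randomized gradient-query algorithm with leak at least $\tau\ge 2048\mu/\nu$ needs $\Omega(\sqrt{\tau\nu/\mu}/\log N)$ rounds (Theorem 2). This is the main result.
- **Full network updates cannot repair the mismatch.** As the dimension grows, rotation-equivariant methods and layer-symmetric Lipschitz methods need $\Omega(\sqrt{\nu/\mu}/\log N)$ rounds, for any fixed number of local steps and $\nu/\mu$ above a constant. Treating just two layers alike already incurs this cost (Theorem 3).
- **The bounds are tight.** With enough clients and local steps, both lower bounds are attained up to logarithmic factors (Theorem 4).

## 2 Related Work

The closest work falls into three groups.

**Analyses of partial updates.** Besides FedPart, FedBug (Kao and Wang, 2023) unfreezes layers gradually. Its analysis compares upper bounds on contraction ratios for two clients and a three-parameter linear network. Sun et al. (2024) and Chen et al. (2025) observe that freezing one factor of a low-rank adapter makes averaging exact, and the latter separate alternating from permanent freezing. Woodworth et al. (2020) use the fact that averaging commutes with local steps on a common quadratic. Our Theorem 1 is a direct use of these two observations. To our knowledge, no earlier result separates partial updates from a whole class of full network methods, or shows that freezing is necessary.

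**Bounds on communication rounds.** Arjevani and Shamir (2015) prove an $\Omega(\sqrt{\delta/\mu}\log(1/\varepsilon))$ bound when client Hessians differ by $\delta$. They assume a span condition and choose the clients adversarially, and they note that the bound does not cover randomly partitioned data. Woodworth et al. (2021) determine the minimax rate for identical clients with stochastic gradients. Neither result distinguishes partial from full updates. Glasgow et al. (2022) prove lower bounds for FedAvg itself. Our matching upper bounds use local preconditioning as in DANE and DiSCO (Shamir et al., 2014; Zhang and Xiao, 2015), inside an accelerated proximal loop as in Catalyst and AIDE (Lin et al., 2015; Reddi et al., 2016).

**Matrix-vector lower bounds.** We use the tridiagonal quadratic of Nesterov (2004). We also use the reduction of adaptive queries to Krylov methods by a random rotation (Chewi et al., 2023), which Dereziński et al. (2026) apply to linear systems. Tracking how fast the overlap with a hidden direction can grow under Gaussian noise follows the strategy of Simchowitz et al. (2018). The new step is a recursion in which local steps never increase the overlap bound and a communication round multiplies it by at most $\sqrt N$.

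## 3 Method

We first describe the algorithms and a measure of how much they freeze. We then state the model and the results. Norms are Euclidean or spectral, and logarithms are natural.

### 3.1 Partial Network Updates

The parameters are $w=(w_1,\dots,w_M)$, with $M\ge2$ layers $w_j\in\mathbb R^d$. We write $w_{-j}$ for all layers except $j$. There are $N\ge2$ clients, and client $i$ has loss $f_i$.

In a round of **FedPart** devoted to layer $j$, each client starts from the global model and takes $K$ steps
$$w_j\leftarrow w_j-\gamma\nabla_jf_i(w)$$
with $w_{-j}$ fixed. The server then averages the copies of $w_j$. A cycle visits the layers $1,\dots,M$ in order.

A general **algorithm** runs for $R$ rounds. In each round, each client evaluates its exact full gradient $\nabla f_i$ at $K$ adaptively chosen points. A query may be any measurable function of a shared random seed, the answers of all clients in earlier rounds, and the client's own answers in the current round. The output $\hat w$ is any measurable function of the seed and all answers. Messages are unlimited, and the algorithm knows the layers. We write $k=NKR$ for the total number of queries.

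### 3.2 Measuring How Much an Algorithm Freezes

An algorithm can freeze a layer without using a mask. On a quadratic, for example, queries at $(x,y)$ and $(x,-y)$ reveal the gradient at $(x,0)$. We therefore measure freezing through linear spans.

**Leak.** Let $Q_i$ be the span of all points queried by client $i$. The leak at layer $j$ is
$$\tau_j=\min_i\ \inf\Big\{\frac{\|v_{-j}\|}{\|v_j\|}:\ v\in Q_i,\ v_j\ne0\Big\},\qquad\inf\emptyset=\infty .$$
FedPart has $\tau_j=0$ as soon as it queries two distinct points in a round for layer $j$.

**Full network updates.** We use this term for a family of algorithms, one for each $d$, of either of two types.

1. *Rotation-equivariant.* For every orthogonal $U$ on $\mathbb R^{Md}$, replacing each $f_i$ by $f_i\circ U^\top$ transforms the joint law of the queries and the output by $U$.
2. *Layer-symmetric and Lipschitz.* Each query, and the output, is a deterministic function of the available gradients and of an initial point $w^0\sim\mathcal N(0,\sigma_0^2I/d)$, with $\sigma_0\ge0$ fixed. These functions vanish at zero, have Lipschitz constants independent of $d$, and commute with exchanging layers 1 and 2.

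The first type contains FedAvg, and FedProx (Li et al., 2020) and SCAFFOLD (Karimireddy et al., 2020) with local gradient steps. Any momentum and any scalar step sizes are allowed, including ones chosen adaptively from inner products. The second type contains local Adam when the ratio of its learning rate to its damping constant is bounded. It also contains FedPart when layers 1 and 2 are always trained together.

### 3.3 Convergence Analysis

We make two assumptions, with parameters $\mu,\nu>0$ and $L\ge\mu+\nu$.

**Assumption 1:** The population loss is
$$f(w)=\sum_{j=1}^M\Big(\tfrac12w_j^\top A_jw_j-b_j^\top w_j\Big),\qquad\mu I\preceq A_j\preceq LI,$$
and $w_j^*=A_j^{-1}b_j$ has norm one.

**Assumption 2:** The clients are i.i.d., with losses
$$f_i(w)=f(w)+\sum_jc_{ij}^\top w_j+\sum_{j<l}w_j^\top Z_i^{jl}w_l .$$
All entries of the vectors $c_{ij}$ and matrices $Z_i^{jl}$ are independent $\mathcal N(0,\nu^2/d)$.

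We put $Z_i^{lj}=(Z_i^{jl})^\top$. Appendix E relates Assumption 2 to label noise. We begin with FedPart.

**Theorem 1 (freezing suffices).**

(i) Consider any client losses that, for each fixed $w_{-j}$, are quadratic in $w_j$ with a Hessian common to all clients. A FedPart round on layer $j$ then equals $K$ gradient steps on layer $j$ of the pooled loss $\frac1N\sum_if_i$.

(ii) Under Assumptions 1 and 2, let $0<\varepsilon\le1$ and
$$\gamma=\frac1L,\qquad K\ge\frac L\mu\log\frac2\varepsilon,\qquad N\ge\frac{64M\nu^2}{\mu^2\varepsilon^2}.$$
One cycle started at zero gives $\max_j\|\hat w_j-w_j^*\|\le\varepsilon$ with probability at least $1-Me^{-d/2}$.

The next theorem is the converse.

**Theorem 2 (freezing is necessary).** Let $0<\tau\le1$, $\tau\nu\ge2048\mu$ and $0<\varepsilon\le1/8$. Put
$$m=m(\tau,\varepsilon)=\Big\lfloor\frac18\sqrt{\frac{\tau\nu}\mu}\,\log\frac1{4\varepsilon}\Big\rfloor .$$
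For each $d\ge4m$ there is a distribution over population losses satisfying Assumption 1 with the following property. Under Assumption 2, every algorithm with $R\log N\le m-4$ satisfies, for every layer $j$,
$$\Pr\big[\tau_j\ge\tau\ \text{ and }\ \|\hat w_j-w_j^*\|\le\varepsilon\big]\le\frac{700\,k\,(Nk+4m^2)}d .$$

Thus, once $d$ exceeds a polynomial in $k$, $m$ and $M$, a fast algorithm must nearly isolate *each* layer in the query span of some client. Full network updates cannot exploit this possibility.

**Theorem 3 (full network updates).** Let $\nu\ge4096\mu$ and $0<\varepsilon\le1/16$. Fix $M,N,K,R$ with $R\log N\le m(\frac12,2\varepsilon)-4$. Draw the population loss from the distribution of Theorem 2 with parameters $(\frac12,2\varepsilon)$, and the clients from Assumption 2. Then every full network method of either type satisfies
$$\lim_{d\to\infty}\Pr\big[\|\hat w_1-w_1^*\|\le\varepsilon\big]=0 .$$

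Both lower bounds are tight up to logarithms.

**Theorem 4 (matching upper bounds).** There is a constant $C$, depending only on $M$, for which the following holds. Under Assumptions 1 and 2, let $0<\varepsilon\le1/2$, $K\ge5L/\mu$ and $N\ge C(1+\nu^2/(\mu\varepsilon)^2)$. For every $\tau\in[0,1]$, some algorithm with $\min_j\tau_j\ge\tau$ reaches $\max_j\|\hat w_j-w_j^*\|\le\varepsilon$ within
$$C\sqrt{1+\frac{\tau\nu}\mu}\ \log^2\frac{2+\nu/\mu}\varepsilon$$
rounds, with probability at least $1-CNe^{-d/2}$. The accuracy, round and probability bounds for $\tau=1$ are also attained by a full network method of both types.

Appendices A to D prove the four theorems in order.

### 3.4 Analysis for Communication and Computational Cost

**Communication cost.** Take $M=2$, $\varepsilon=1/16$, $K\ge5L/\mu$ and $N=\lceil C'\nu^2/\mu^2\rceil$ for a large constant $C'$. As $\nu/\mu$ grows, and with $d$ sufficiently large, the theorems give the following worst-case costs.

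| Algorithm | Rounds |
|---|---|
| FedPart | $2$ |
| Best algorithm with leak at least $\tau$ | $\tilde\Theta(1+\sqrt\tau\,N^{1/4})$ |
| Best full network method | $\tilde\Theta(N^{1/4})$ |

Here $\tilde\Theta$ hides powers of $\log N$. A FedPart client uploads one copy of the model in total. A full network method that uploads its model in each round needs $\tilde\Omega(N^{1/4})$ copies. The saving is therefore unbounded even for two layers, far beyond the factor $M$ that comes from shorter messages.

**Computational cost.** FedPart uses $MK$ single-layer gradients per client. Additional local work does not close the gap, because the round thresholds in Theorems 2 and 3 do not depend on $K$. Only the required dimension does.

## 4 Main Properties

**Comparison with centralized training.** In the regime of Theorem 4, the pooled loss is strongly convex with high probability, and its minimizer is within $\varepsilon$ of $w^*$ (Appendix D). Centralized full network gradient descent therefore succeeds. The difficulty arises from combining full updates with infrequent communication.

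**Other spectra.** Proposition 1 in Appendix B holds for every tridiagonal matrix with spectrum in $[0,\tau\nu/16]$, embedded with high multiplicity. On each such instance, it bounds the value of one round by $O(\log N)$ steps of an exact Krylov method. Nesterov's quadratic is needed only to obtain an explicit rate.

**Minibatches.** Suppose $f_i$ is the mean of $n$ independent sample losses of the same form, each with noise level $\nu\sqrt n$. The deviations of the samples from their mean are independent of $f$ and of all the $f_i$, so an algorithm can generate them from its seed. Hence Theorem 2 also holds when a query returns all $n$ sample gradients.

## 5 Conclusion and Limitation

In the Gaussian quadratic model, layer mismatch costs $\tilde\Theta(\sqrt{1+\tau\nu/\mu})$ rounds at leak $\tau$, given enough clients, local steps and dimension. FedPart removes this cost, while the standard full network methods pay all of it.

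The model is quadratic, and its population loss separates over layers. Client losses are convex in each layer but need not be jointly convex. The lower bounds concern gradient queries in a dimension that is large compared with their number. The required dimension is polynomial in Theorem 2 and is not quantified in Theorem 3. Methods outside our two full network types are covered only through their leak. We make no claim about ReLU networks or about the best order of the layers.

## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- S. Chen, Y. Guo, Y. Ju, H. Dalal, Z. Zhu and A. Khisti. Robust federated finetuning of LLMs via alternating optimization of LoRA. NeurIPS, 2025.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.
- M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
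- M. Glasgow, H. Yuan and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. AISTATS, 2022.
- C.-H. Kao and Y.-C. F. Wang. FedBug: A bottom-up gradual unfreezing framework for federated learning. arXiv:2307.10317, 2023.
- S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
- T. Li et al. Federated optimization in heterogeneous networks. MLSys, 2020.
- H. Lin, J. Mairal and Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- S. Reddi, J. Konečný, P. Richtárik, B. Póczos and A. Smola. AIDE: Fast and communication efficient distributed optimization. arXiv:1608.06879, 2016.
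- O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
- M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
- Y. Sun, Z. Li, Y. Li and B. Ding. Improving LoRA in privacy-preserving federated learning. ICLR, 2024.
- H. Wang, X. Liu, J. Niu, W. Guo and S. Tang. Why go full? Elevating federated learning through partial network updates. NeurIPS, 2024. arXiv:2410.11559.
- B. Woodworth et al. Is local SGD better than minibatch SGD? ICML, 2020.
- B. Woodworth, B. Bullins, O. Shamir and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.
- Y. Zhang and L. Xiao. DiSCO: Distributed optimization for self-concordant empirical loss. ICML, 2015.

## A Proof for the Convergence of FedPart

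We use two standard Gaussian bounds throughout the appendices. With independent $\mathcal N(0,1/d)$ entries, a vector in $\mathbb R^d$ has norm at most 2, and a $d\times d$ matrix has norm at most 3. Each bound fails with probability at most $e^{-d/2}$. A bar denotes an average over clients.

**Part (i).** During the round, $\nabla_jf_i=Bw_j+a_i$ with $B$ independent of $i$. The average of the local iterates therefore follows $\bar w_j\leftarrow\bar w_j-\gamma(B\bar w_j+\bar a)$, which is the pooled gradient step.

**Part (ii).** When layer $j$ is trained, the later layers are zero. The pooled gradient is $A_j(w_j-w_j^*)+\xi$, where
$$\xi=\bar c_j+\sum_{l<j}\bar Z^{jl}\hat w_l .$$
The earlier layers were trained while $w_j=0$, so they are independent of $\bar c_j$ and of these matrices $\bar Z^{jl}$. Suppose inductively that they have norm at most 2. Conditionally on them, $\xi$ is an isotropic Gaussian with coordinate variance at most $4M\nu^2/(Nd)$. Hence $\|\xi\|\le4\nu\sqrt{M/N}\le\mu\varepsilon/2$, except with probability $e^{-d/2}$.

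Put $S=(I-A_j/L)^K$. By part (i),
$$\hat w_j-w_j^*=-Sw_j^*-(I-S)A_j^{-1}\xi .$$
Its norm is at most $e^{-K\mu/L}+\|\xi\|/\mu\le\varepsilon$. In particular $\|\hat w_j\|\le2$, and a union bound over the layers finishes the proof. ∎

## B Proof for the Lower Bound

### B.1 The instances

Let $H_0$ be a symmetric tridiagonal $T\times T$ matrix with $0\preceq H_0\preceq\Lambda I$, where $\Lambda=\tau\nu/16$. Let $z$ be the unit vector in the direction of $(\mu I+H_0)^{-1}e_1$, and let $z_{>m}$ denote its coordinates after the $m$-th.

For $d\ge2T$, put $D=\lfloor d/(2T)\rfloor$ and identify $\mathbb R^d$ with $\mathbb R^{T\times D}\oplus\mathbb R^{d-TD}$. Fix a unit vector $u\in\mathbb R^D$ and define
$$H(X,v)=(H_0X,0),\qquad A=\mu I+H,\qquad x^*=(zu^\top,0),\qquad b=Ax^* .$$
Then $b$ is a multiple of $(e_1u^\top,0)$. Let $P$ be the projection onto the second summand. It has rank at least $d/2$, and $PH=0$, $Pb=0$.

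Set $A_j=O_jAO_j^\top$ and $b_j=O_jb$, where the $O_j$ are independent Haar orthogonal matrices. Assumption 1 holds.

**Proposition 1.** Fix an algorithm and a layer $j$. Outside an event of probability at most $700k(Nk+T^2)/d$, the inequality $\tau_j\ge\tau$ implies, for all $m\ge0$,
$$\|\hat w_j-w_j^*\|\ \ge\ \frac{\|z_{>m}\|}{\sqrt2}-\frac2{\sqrt3}\,N^{R/2}\,2^{-m}\,\|\hat w_j\| .$$

We prove this in the next three subsections. We may assume that the stated probability bound is less than one.

### B.2 The form of the queries

Condition on the seed, on all the vectors $c_{il}$, on the rotations of the other layers, and on all couplings that do not involve layer $j$. Write $O=O_j$ and
$$Z_i=O^\top(Z_i^{jl})_{l\ne j}\in\mathbb R^{d\times(M-1)d}.$$
The matrices $O,Z_1,\dots,Z_N$ are independent, and each $Z_i$ has i.i.d. $\mathcal N(0,\nu^2/d)$ entries.

Represent a query $w$ by $(x,y)=(O^\top w_j,w_{-j})$. This does not change the leak. The answer of client $i$ is determined by $w$ together with $Ob$, $O(Ax+Z_iy)$ and $Z_i^\top x$.

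Number the queries $t=1,\dots,k$ round by round, taking the clients in any fixed order within a round. Let $i(t)$ be the client that makes query $t$. First reveal $Ob$. Then, for each $t$, reveal in order
$$x_t,\qquad Z_{i(t)}^\top x_t,\qquad Z_{i(t)}y_t,\qquad O(Ax_t+Z_{i(t)}y_t).$$
Finally reveal $x_{k+1}=O^\top\hat w_j$.

Each revealed vector is the product of one of our matrices, or its transpose, with a vector that is already known. By the invariance of the Haar and Gaussian laws, the following facts hold inductively, given everything revealed so far.

- The matrices remain independent.
- $O$ is known on a subspace $V$, and is a uniform isometry from $V^\perp$ onto $(OV)^\perp$.
- If $Z_i$ has been multiplied on the left by vectors spanning $X$ and on the right by vectors spanning $Y$, then $P_{X^\perp}Z_iP_{Y^\perp}$ has the law of a fresh copy of $Z_i$ projected in the same way.

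Here $P_X$ is the orthogonal projection onto $X$. We now define two sequences of Gaussian vectors.

*The vectors $g_t$, for $t\le k+1$.* If $x_t$ has a component outside the current $V$, its direction is uniform in $V^\perp$. Give this direction an independent length distributed as the norm of $\mathcal N(0,P_{V^\perp}/d)$, and add an independent $\mathcal N(0,P_V/d)$ vector. Call the result $g_t$. If $x_t\in V$, draw $g_t\sim\mathcal N(0,I/d)$ independently. In both cases $x_t\in V+\operatorname{span}(g_t)$.

*The vectors $h_t$, for $t\le k$.* Let $i=i(t)$. Let $\hat y_t$ be the normalized component of $y_t$ orthogonal to the earlier $y$-queries of client $i$, or zero if that component vanishes. Let $X$ be the span of the client's $x$-queries up to and including $t$. With an independent $\zeta_t\sim\mathcal N(0,I/d)$, put
$$h_t=\nu^{-1}P_{X^\perp}Z_i\hat y_t+P_X\zeta_t$$
if $\hat y_t\ne0$, and $h_t=\zeta_t$ otherwise.

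Each of these $2k+1$ vectors is $\mathcal N(0,I/d)$ given the past, so they are i.i.d.

Define a linear map $G_i$ on the span of the $y$-queries of client $i$ by $G_i\hat y_t=h_t$ for its nonzero $\hat y_t$. By construction, $Z_iy_t-\nu G_iy_t$ lies in the span of the client's $x$-queries up to time $t$. So does $(A-H)x_t=\mu x_t$. Induction on $t$ now shows that, after query $t$,
$$V\subseteq\operatorname{span}\{b,\ g_s,\ Hx_s+\nu G_{i(s)}y_s:\ s\le t\}.$$

Let $Q_{i,r}$ be the span of the pairs $(x_t,y_t)$ queried by client $i$ through round $r$, and let $X_{i,r}$ be its projection on the $x$ part. We have shown that every $v\in X_{i,r}$ can be written as
$$v=c\,b+\sum_t\alpha_tg_t+\nu\sum_t\beta_th_t+H\sum_{i'=1}^Nx^{i'},\qquad\Big(x^{i'},\sum_{t:\,i(t)=i'}\beta_t\hat y_t\Big)\in Q_{i',r}.\tag{1}$$
The sums run over rounds up to $r$, and $\beta_t=0$ when $\hat y_t=0$. The output $x_{k+1}$ has the same form, with $r=R$ and with $g_{k+1}$ included.

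### B.3 Three likely events

Put $\eta=1/(6\sqrt N)$ and $\rho=\operatorname{rank}(P)/d\ge1/2$.

**Event 1.** *The Gram matrix $\Gamma$ of all the vectors $Pg_t$ and $Ph_t$ satisfies $\|\Gamma-\rho I\|\le\eta$.*

There are at most $3k$ vectors, and each entry of $\Gamma$ has variance at most $2/d$. Markov's inequality for the squared Frobenius norm bounds the failure probability by $648Nk^2/d$.

**Event 2.** *Let $\mathcal T_{i,r}$ be the set of round-$r$ queries of clients other than $i$. For all $i$, $r$ and $v\in X_{i,r}$,*
$$\sum_{t\in\mathcal T_{i,r}}\langle Ph_t,v\rangle^2\le\eta^2\|v\|^2 .$$

Neither $X_{i,r}$ nor the vectors $h_t$ depend on the order of the clients within a round. Placing client $i$ first in round $r$ shows that $(h_t)_{t\in\mathcal T_{i,r}}$ is independent of $X_{i,r}$. Therefore
$$\mathbb E\sum_{i,r}\sum_{t\in\mathcal T_{i,r}}\|P_{X_{i,r}}Ph_t\|^2\le NR\cdot NK\cdot\frac{KR}d=\frac{k^2}d .$$
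The failure probability is at most $36Nk^2/d$.

**Event 3.** *Let $W\subseteq\mathbb R^D$ be spanned by the rows of the $T\times D$ parts of all the $g_t$ and $h_t$. Then $\|P_Wu\|^2\le1/2$.*

The subspace $W$ has a rotation-invariant law and dimension at most $3kT$. The failure probability is at most $6kT/D\le24kT^2/d$.

The three bounds sum to at most $700k(Nk+T^2)/d$. From now on, assume that the three events hold and that $\tau_j\ge\tau$.

Take a unit vector $v$ of the form (1), and let $\theta=(\alpha,\nu\beta)$ be its coefficient vector, padded with zeros. Since $Pb=0$ and $PH=0$, we have $\theta^\top\Gamma\theta=\|Pv\|^2\le1$. Event 1 gives
$$\nu\|\beta\|\le\|\theta\|\le2.\tag{2}$$

Suppose also that $v\in X_{i,r}$. The entry of $\Gamma\theta$ indexed by $h_t$ is $\langle Ph_t,v\rangle$. Restrict the identity $\rho\theta=\Gamma\theta-(\Gamma-\rho I)\theta$ to the entries $h_t$ with $t\in\mathcal T_{i,r}$. Events 1 and 2 give
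$$\nu\|\beta_{\mathcal T_{i,r}}\|\le2(\eta+2\eta)=N^{-1/2}.\tag{3}$$

### B.4 Progress in one round

Let $u'$ be the unit vector in the direction of $P_{W^\perp}u$, and define $\Pi:\mathbb R^d\to\mathbb R^T$ by $\Pi(X,v)=Xu'$. Then
$$\|\Pi\|\le1,\qquad\Pi g_t=\Pi h_t=0,\qquad\Pi H=H_0\Pi,\qquad\Pi b\in\operatorname{span}(e_1).$$
Moreover $\Pi x^*=\langle u,u'\rangle z$, and $\langle u,u'\rangle\ge1/\sqrt2$ by Event 3. Thus $\Pi$ removes all the noise and keeps a constant fraction of the solution.

We measure progress by
$$p(v)=\max_{1\le n\le T}2^{n-1}|(\Pi v)_n|,\qquad a_r=\max_i\ \sup\{p(v):v\in X_{i,r},\ \|v\|\le1\},\qquad a_0=0 .$$
The function $p$ is a seminorm, and each $a_r$ is finite. The diagonal entries of $H_0$ are at most $\Lambda$ in absolute value, and its off-diagonal entries are at most $\Lambda/2$. Hence
$$p(Hx)\le\Big(\Lambda+2\cdot\frac\Lambda2+\frac12\cdot\frac\Lambda2\Big)p(x)=\frac{9\tau\nu}{64}\,p(x).$$
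For a unit vector $v$ of the form (1), the first coordinate of $\Pi v$ is at most one in absolute value. Only the last term of (1) contributes to the other coordinates. Therefore
$$p(v)\le\max\Big\{1,\ \frac{9\tau\nu}{64}\sum_{i'}p(x^{i'})\Big\}.\tag{4}$$

Now let $v\in X_{i,r}$ be a unit vector, and write $\beta^{i'}$ for the coefficients that belong to client $i'$. The nonzero $\hat y_t$ of one client are orthonormal, so the leak condition gives $\|x^{i'}\|\le\|\beta^{i'}\|/\tau$. In particular $p(x^i)\le a_r\|\beta^i\|/\tau$.

For $i'\ne i$, split $\beta^{i'}$ into $\beta^{i'}_{\rm old}$, from rounds before $r$, and $\beta^{i'}_{\rm new}$, from round $r$. Some element of $Q_{i',r-1}$ has $y$ part $\sum_{\rm old}\beta_t\hat y_t$. Subtracting it from the pair in (1) leaves an element of $Q_{i',r}$ with $y$ part $\sum_{\rm new}\beta_t\hat y_t$. Applying the leak condition to both elements gives
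$$p(x^{i'})\le\frac{a_{r-1}\|\beta^{i'}_{\rm old}\|+a_r\|\beta^{i'}_{\rm new}\|}\tau .$$
Sum over the clients, and use Cauchy–Schwarz with (2) and (3):
$$\tau\nu\sum_{i'}p(x^{i'})\le2a_r+2\sqrt N\,a_{r-1}+a_r .$$
Substituting into (4) and taking the supremum over $i$ and $v$, we obtain
$$a_r\le\max\Big\{1,\ \frac{27}{64}a_r+\frac{18}{64}\sqrt N\,a_{r-1}\Big\}.$$
Hence $a_r\le\max\{1,\sqrt N\,a_{r-1}\}$, and so $a_r\le N^{(r-1)/2}$. This bound does not involve $K$.

For the normalized output, (2) and the leak condition give $\tau\nu\sum_{i'}p(x^{i'})\le2\sqrt N\,a_R$. By (4), $p(x_{k+1})\le N^{R/2}\|\hat w_j\|$. Summing a geometric series yields
$$\|(\Pi x_{k+1})_{>m}\|\le\frac2{\sqrt3}N^{R/2}2^{-m}\|\hat w_j\| .$$
Proposition 1 follows, since
$$\|\hat w_j-w_j^*\|=\|x_{k+1}-x^*\|\ge\|(\Pi x^*)_{>m}\|-\|(\Pi x_{k+1})_{>m}\| .\qquad∎$$

### B.5 Proof of Theorem 2

Put $\kappa=\Lambda/\mu\ge128$ and $T=2m$, noting that $m\ge3$. Let $q\in(0,1)$ solve $q+1/q=2+4/\kappa$. Since $2\cosh s\ge2+s^2$, we have $\log(1/q)\le2/\sqrt\kappa$. It follows that
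$$q^m\ge4\varepsilon,\qquad\log(2q)\ge\tfrac12 .$$

Let $H_0$ be $\Lambda/4$ times the tridiagonal matrix with diagonal $(2,\dots,2,2-q)$ and off-diagonal entries $-1$. Gershgorin's theorem gives $0\preceq H_0\preceq\Lambda I$. Direct substitution gives
$$(\mu I+H_0)(q,q^2,\dots,q^T)^\top=\tfrac\Lambda4e_1,$$
so $\|z_{>m}\|^2=q^{2m}/(1+q^{2m})\ge q^{2m}/2$.

Suppose that the inequality of Proposition 1 holds and that $\|\hat w_j-w_j^*\|\le\varepsilon$. Then $\|\hat w_j\|\le9/8$, and
$$\frac{q^m}4\ge\varepsilon\ge\frac{q^m}2-1.3\,N^{R/2}2^{-m}.$$
Hence $N^{R/2}\ge(2q)^m/5.2$, which gives $R\log N\ge m-2\log5.2>m-4$. This contradicts the hypothesis. The event in Theorem 2 is therefore contained in the exceptional event of Proposition 1. ∎

## C Proof for Full Network Updates

Here $d\to\infty$ with all other parameters fixed. Constants do not depend on $d$, and "with high probability" means with probability tending to one. We reduce both types of method to algorithms with $\tau_1\ge1/2$.

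A reflection within the range of $P$ fixes $(A,b)$. We may therefore draw the $O_j$ from $SO(d)$ without changing the law of the instance. Let $\omega$ collect these rotations, the client noise, and a fixed number of auxiliary Gaussian vectors with coordinate variance $O(1/d)$. Give $\omega$ the Euclidean (Frobenius) metric.

Let $\mathcal G$ be the set on which all Gaussian vectors and matrices in $\omega$ have norm at most a large constant. It has high probability. For $\omega,\omega'\in\mathcal G$,
$$\|\nabla f_i^\omega(w)-\nabla f_i^{\omega'}(w')\|\le C\|w-w'\|+C(1+\|w\|)\|\omega-\omega'\|,\tag{5}$$
and $\|\nabla f_i^\omega(0)\|\le C$. The law of the instance is invariant under exchanging layers 1 and 2.

**Lemma 1.** Let $v^1,\dots,v^n\in\mathbb R^{Md}$ be functions of $\omega$, with $n$ fixed. Suppose that:

1. they are bounded and Lipschitz on $\mathcal G$, uniformly in $d$;
2. their joint law is invariant under exchanging layers 1 and 2;
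3. for some $c>0$, with high probability each $v^t_1$ is at distance at least $c$ from $\operatorname{span}\{v^s_1:s<t\}$.

Then, with high probability, every $v$ in their span satisfies $\|v_2\|\ge\|v_1\|/2$.

*Proof.* Let $\Gamma_j$ be the Gram matrix of the layer-$j$ parts, and let $F$ be an entry of $\Gamma_1-\Gamma_2$. By condition 1, $F$ agrees on $\mathcal G$ with a globally $O(1)$-Lipschitz function.

The Gaussian factors of $\omega$ satisfy a Poincaré inequality with constant $O(1/d)$. So does Haar measure on $SO(d)$ (Meckes, 2019, Chapter 5), and hence so does their product. The extension of $F$ thus has variance $O(1/d)$, so $F$ concentrates around a deterministic value. By condition 2, $F$ and $-F$ have the same law, and that value tends to zero. We conclude that $\Gamma_1-\Gamma_2\to0$ in probability.

Condition 3 gives $\det\Gamma_1\ge c^{2n}$ with high probability. Since $\|\Gamma_1\|$ is bounded on $\mathcal G$, the least eigenvalue of $\Gamma_1$ is bounded away from zero. Therefore $\Gamma_2\succeq\Gamma_1/4$ with high probability. ∎

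**Rotation-equivariant methods.** Draw a Haar orthogonal matrix $U$ on $\mathbb R^{Md}$, run the method on the losses $f_i\circ U^\top$, and map its queries and output back by $U^\top$. By equivariance, this does not change their joint law with the instance.

Condition on the instance and reveal $U$ one product at a time, as we did for $O$ in Appendix B.2. This gives i.i.d. vectors $g_1,\dots,g_k\sim\mathcal N(0,I_{Md}/d)$, independent of the instance. Query $t$ lies in the span of $g_t$, the earlier queries and their gradients.

Write $B_i=\nabla^2f_i$, $\mathbf b=(b_j)_j$ and $c_i=(c_{ij})_j$. All queries lie in the span of the *words*
$$B_{i_1}\cdots B_{i_s}v,\qquad0\le s\le k,\qquad v\in\{\mathbf b,c_1,\dots,c_N,g_1,\dots,g_k\}.$$
The number of words does not depend on $d$. They satisfy conditions 1 and 2 of Lemma 1.

To check condition 3, list the words by length, starting with $\mathbf b$. Order the words $B_iv$ first by the position of $v$ and then by $i$. For $j=1,2$, let $\delta_j(v)$ be the distance from $v_j$ to the span of the layer-$j$ parts of the earlier words. We have $\delta_j(\mathbf b)\ge\mu$. For the other words of length zero, $\delta_j$ tends in probability to $\nu$ or to 1.

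For a word $B_iv$, condition on all of $\omega$ except $Z_i^{12}$, and on the products of $Z_i^{12}$ used in earlier words. These products involve only words that precede $v$. Let $S$ be the span of the layer-1 parts of the words before $B_iv$. The Gaussian conditioning of Appendix B.2 shows that
$$P_{S^\perp}(B_iv)_1=(\text{a known vector})+\nu\,\delta_2(v)\,P_{S^\perp}h,\qquad h\sim\mathcal N(0,I/d).$$
The dimension of $S$ is bounded, and shifting a centered Gaussian cannot increase the probability of a centered ball. Hence $\delta_1(B_iv)\ge\nu\delta_2(v)/2$ with high probability. The same holds with the two layers exchanged, and induction along the list proves condition 3.

Lemma 1 now gives $\tau_1\ge1/2$ with high probability, and Theorem 2 proves the claim.

**Layer-symmetric Lipschitz methods.** Fix $s>0$ and perturb the method as follows. Whenever it asks for a gradient at $w$, query $w+s\zeta_t$ instead, with a fresh $\zeta_t\sim\mathcal N(0,I_{Md}/d)$, and pass on the answer. The result is an algorithm in the sense of Section 3.1.

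By (5) and induction over the queries, its output differs from the original output by at most $Cs$ on $\mathcal G$, with $C$ independent of $s$. Choose $s$ so that $Cs\le\varepsilon$.

The same induction shows that the $k$ perturbed queries satisfy condition 1 of Lemma 1. Condition 2 follows from layer symmetry. Condition 3 holds with $c=s/2$, because each $\zeta_t$ is fresh. The perturbed algorithm therefore has $\tau_1\ge1/2$ with high probability.

By Theorem 2, its error on layer 1 exceeds $2\varepsilon$ with high probability. The error of the original method then exceeds $\varepsilon$. This proves Theorem 3. ∎

## D Proof for the Matching Upper Bounds

**Lemma 2.** Let $\mu I\preceq A\preceq LI$, $x^*=A^{-1}b$ and $\|x^*\|\le B$. Suppose that client $i$ of a group can evaluate $\phi_i(x)=(A+E_i)x-b+c_i$, where $E_i$ need not be symmetric. Assume
$$\|E_i\|\le\delta,\qquad\|\bar E\|\le\eta\mu,\qquad\|\bar c\|\le\eta\mu B,\qquad0<\eta\le\tfrac1{200}.$$
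If $K\ge5L/\mu$, an iteration using only fixed linear combinations of the answers reaches error $16\eta B$ in
$$O\Big(\sqrt{1+\delta/\mu}\,\log^2\frac{2+\delta/\mu}{\eta}\Big)$$
rounds.

*Proof.* Put $s=\max\{\mu,8\delta\}$ and $q=\mu/(\mu+s)\le1/2$. We first approximate the proximal map $J(z)=(A+sI)^{-1}(b+sz)$, and then accelerate it.

*Inner loop.* Let $\tilde J(z)$ be the solution $v$ of $\bar\phi(v)+s(v-z)=0$. Then
$$\tilde J(z)-J(z)=-(A+\bar E+sI)^{-1}(\bar EJ(z)+\bar c).$$
Since $\|J(z)\|\le B+\|z-x^*\|$, this has norm at most $2\eta q(2B+\|z-x^*\|)$.

Let $C_1=A+E_1+sI$ and $S=I-C_1/(L+s)$. Then $\|S\|\le1-7\mu/(8L)$, so $\|S^{K-1}\|\le1/8$. Using one query at zero to remove the constant term, client 1 can apply
$$F=\frac1{L+s}\sum_{n=0}^{K-2}S^n=(I-S^{K-1})C_1^{-1}$$
within one round. Since $\|C_1^{-1}(\bar E-E_1)\|\le2/7$, we have
$$\|I-F(A+\bar E+sI)\|\le\tfrac27+\tfrac18\cdot\tfrac97<\tfrac12 .$$
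The step $v\leftarrow v-F(\bar\phi(v)+s(v-z))$ thus takes two rounds and halves the distance to $\tilde J(z)$. Starting from zero, $\lceil\log_2(2/(\eta q))\rceil$ steps return $J(z)+r$ with
$$\|r\|\le3\eta q\,(2B+\|z-x^*\|).\tag{6}$$

*Outer loop.* Let $\beta=(1-\sqrt q)/(1+\sqrt q)$ and $x_{-1}=x_0=0$. Iterate
$$z_t=x_t+\beta(x_t-x_{t-1}),\qquad x_{t+1}=J(z_t)+r_t .$$
The error $\Delta_t=x_t-x^*$ satisfies
$$\Delta_{t+1}=\Theta\big((1+\beta)\Delta_t-\beta\Delta_{t-1}\big)+r_t,\qquad\Theta=s(A+sI)^{-1}.$$
Each eigenvalue $\theta$ of $\Theta$ lies in $(0,1-q]$, and $1-q=4\beta/(1+\beta)^2$. Both characteristic roots therefore have modulus $\sqrt{\theta\beta}\le\varrho:=1-\sqrt q$. The impulse response after $n$ steps has norm at most $(n+1)\varrho^n$, so
$$\|\Delta_t\|\le2(t+1)\varrho^tB+\sum_{n=0}^{t-1}(t-n)\varrho^{t-1-n}\|r_n\|.\tag{7}$$

Put $\sigma=1-\sqrt q/2$, so that $\varrho\le\sigma^2$ and $\sigma\ge1/2$. We claim that
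$$\|\Delta_t\|\le8B(q^{-1/2}\sigma^t+\eta).$$
This holds for $t=-1$ and $t=0$. If it holds before time $t$, then $\|z_n-x^*\|\le32B(q^{-1/2}\sigma^n+\eta)$ for $n<t$. We also have
$$(t+1)\sigma^t\le\frac2{\sqrt q},\qquad\sum_{n\ge0}(n+1)\varrho^n=\frac1q,\qquad\sum_{n\ge0}(n+1)\Big(\frac\varrho\sigma\Big)^n\le\frac4q .$$
Substituting these bounds and (6) into (7) gives
$$\|\Delta_t\|\le(4+768\eta)Bq^{-1/2}\sigma^t+(6+96\eta)\eta B,$$
which proves the claim. After $\lceil2q^{-1/2}\log(1/(\eta\sqrt q))\rceil$ outer steps, the error is at most $16\eta B$. ∎

**Algorithms with leak $\tau$.** Split the clients into $M$ groups of size at least $N/(2M)$. For each $j$, fix a layer $l\ne j$. Group $j$ queries only points with $w_j=x$, $w_l=\tau x$ and all other layers zero. These points form a subspace, so every leak is at least $\tau$.

Layer $j$ of the answer is $(A_j+\tau Z_i^{jl})x-b_j+c_{ij}$. Apply Lemma 2 in all groups in parallel, with $B=1$, $\delta=3\tau\nu$ and $\eta=\varepsilon/200$. By the Gaussian bounds of Appendix A, its hypotheses hold with the probability stated in Theorem 4.

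**A full network method.** Apply Lemma 2 on $\mathbb R^{Md}$, with $A=\nabla^2f$ and $E_i=\nabla^2f_i-\nabla^2f$. Take $B=\sqrt M$, $\delta=3M\nu$ and $\eta=\varepsilon/(200\sqrt M)$. The same Gaussian bounds verify the hypotheses. The method forms only fixed linear combinations of gradients, so it is of both types. This proves Theorem 4. ∎

Under these last hypotheses, the pooled Hessian is at least $(1-\eta)\mu I$. Its minimizer is within $2\eta B/(1-\eta)\le\varepsilon$ of $w^*$, as stated in Section 4.

## E Justification of Assumption 2

Let $\Phi(w)$ be the vector of network outputs on a fixed set of inputs, and suppose that $\Phi$ is affine in each layer. If client $i$ has labels $Y+\Xi_i$, its square loss is
$$\tfrac12\|\Phi(w)-Y\|^2-\langle\Xi_i,\Phi(w)\rangle+\text{const}.$$
The client-specific term is affine in each layer, so it contributes nothing to the diagonal Hessian blocks. Theorem 1(i) therefore applies to such networks with arbitrary labels. For a deep linear network, it is enough that the clients share the second-moment matrix of their inputs.

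When $\Xi_i$ is Gaussian, the client-specific term is a Gaussian polynomial of degree at most one in each layer. Assumption 2 keeps its linear and bilinear parts and takes them to be isotropic.

The model also has an explicit realization. For $\lambda>0$, take a network with outputs $A_j^{1/2}w_j$, $\lambda w_j$ and $\lambda w_jw_l^\top$ for $j<l$. Give client $i$ the labels $A_j^{1/2}w_j^*$, $-c_{ij}/\lambda$ and $-Z_i^{jl}/\lambda$. Up to a constant, its square loss is $f_i+\psi$, where
$$\psi(w)=\frac{\lambda^2}2\Big(\sum_j\|w_j\|^2+\sum_{j<l}\|w_j\|^2\|w_l\|^2\Big).$$
An algorithm can compute $\nabla\psi$ without any query. Theorem 2 therefore holds unchanged for recovering $w^*$ in this network, and $w^*$ is the limit of its population minimizers as $\lambda\to0$.
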